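\documentclass{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Sharp bounds for average values of functionals under linear discretizations of the $L^p$ ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The average value of $\int_0^1g(x(t))\mathrm{d}t$ on the unit ball of $L^p[0,1]$ is defined by discretization, and Liu showed that it depends on the partition of $[0,1]$. We allow all contractive linear discretizations and ask how far the value can move. Let $2<p<\infty$. In every dimension, the uniform partition minimizes the average of $\int|x|^q$ for $q>p$ among all sections of the ball, and maximizes it for $0<q<p$ among all discretizations. It is the only extremizer, up to signs and rearrangement. If $g$ is even, continuous, $o(|s|^p)$ and satisfies a two-crossing condition, then no limit of averages in growing dimension exceeds the supremum of Liu's values. Some condition on $g$ is needed: for every $p\in(1,\infty)$ except $p=2$, we construct linear images of the ball on which a bounded continuous $g$ exceeds that supremum. The bounds follow from a property of the marginals of $\exp(-\|x\|^p)$ on finite-dimensional quotients of subspaces of $L^p$: they are log-convex in $|s|^p$ for $p\geq2$, and log-concave in $|s|^p$ for $1<p\leq2$. It also follows that a coordinate on the ball of $\ell_p^n$ has extremal moment ratios among all linear functionals on the balls of all such $n$-dimensional spaces.

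\section{Introduction}

An integral over a space of functions is usually computed by keeping finitely many degrees of freedom and letting their number grow. When there is no underlying measure, this procedure is the definition of the integral. G\^{a}teaux and L\'{e}vy defined the mean of a functional on a ball of $L^2[0,1]$ in this way (see [1,2]), and Liu [3] treated the $p$-norm. One then wants to know how much of the answer is due to the ball and how much to the discretization.

Throughout, $1<p<\infty$, $p'=p/(p-1)$, and $M$ is the unit ball of the real space $L^p=L^p[0,1]$. Other radii are obtained by scaling. We write
\begin{equation*}
Y_g(x)=\int_0^1g(x(t))\mathrm{d}t,\qquad I_q(x)=\int_0^1|x(t)|^q\mathrm{d}t.
\end{equation*}
Only the even part of $g$ contributes to the averages below. We call $g$ \emph{admissible} if it is even and continuous and $g(s)=o(|s|^p)$ as $|s|\rightarrow\infty$. Let $G$ be a random variable with density proportional to $\mathrm{e}^{-|s|^p/p}$, so that $E|G|^p=1$. Let $\gamma_\sigma$ be the density of $\sigma G$.

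By Theorem 4 of [3], the uniform partitions give $Y_g$ the average value $Eg(G)$. By Theorem 7 of [3], other partitions give the values
\begin{equation}\label{list}
\sum_{j=1}^m\ell_jEg(\sigma_jG),\qquad \ell_j,\sigma_j>0,\quad \sum_{j=1}^m\ell_j=\sum_{j=1}^m\ell_j\sigma_j^p=1.
\end{equation}
We denote the supremum of these values by $S(g)$. Liu prefers the uniform partition on grounds of symmetry and simplicity. But one can also discretize by trigonometric polynomials, by splines, or by finitely many linear measurements. This leads to two questions. Is the uniform partition distinguished among all these methods? Can they produce averages beyond the list (\ref{list})? The following definitions make the questions precise.

\textbf{Definition 1}. A \emph{discretization of dimension $n$} is a triple $D=(V,\Lambda,J)$. Here $V$ is a closed subspace of $L^p$, $\Lambda:V\rightarrow\mathbb{R}^n$ is a bounded linear surjection, and $J:\mathbb{R}^n\rightarrow L^p$ is a linear map with $\|J\Lambda x\|_p\leq\|x\|_p$ for $x\in V$. The discretized ball and the average value of a functional $Y$ are
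\begin{equation*}
M_D=\Lambda(M\cap V),\qquad E_DY=\frac{\int_{M_D}Y(Jz)\mathrm{d}z}{\int_{M_D}\mathrm{d}z}.
\end{equation*}
A \emph{scheme} is a sequence $(D_k)$ of discretizations whose dimensions tend to infinity.

\textbf{Remark 1}. If $\dim V=n$ and $J=\Lambda^{-1}$, we call $D$ a \emph{section}. Then $E_D$ is the uniform average on $M\cap V$. A partition of $[0,1]$ is identified with the section by its step functions, and this gives the averages of [3]. If $P$ is a finite rank contraction of $L^p$, such as a Fej\'{e}r operator, the uniform average on $P(M)$ is also included: take $V=L^p$ and write $P=J\Lambda$ with $J$ injective.

\textbf{Definition 2}. An admissible $g$ satisfies the \emph{two-crossing condition} if, for all $\alpha>g(0)$ and $\beta>0$, the set $\{s>0\,|\,g(s)>\alpha+\beta s^p\}$ is an interval or is empty.

For example, an admissible $g(s)=\Phi(|s|^p)$ satisfies it if $\Phi$ is concave, or convex up to some point and concave after it, or the positive part of a concave function.

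For $p>2$, Theorem 3 answers the first question. In every dimension the uniform partition is the essentially unique minimizer of $E_DI_q$ among sections when $q>p$, and the essentially unique maximizer among all discretizations when $0<q<p$. The answer to the second question has two parts. For $p\geq2$, no scheme exceeds $S(g)$ in the limit if $g$ satisfies the two-crossing condition (Theorem 4). For every $p\neq2$, some scheme exceeds $S(g)$ for some bounded $g$ (Theorem 7).

The computations in [3] use the explicit volume of the ball $B_p^n$ of $\ell_p^n$. No such formula is available for a general $M_D$. The sharp moment comparisons that we know for a given $p$ also concern $B_p^n$ itself, where the problem reduces to sums of independent variables [4]. Lata{\l}a and Oleszkiewicz [5] treated the cube. Eskenazis, Nayar and Tkocz treated $p\leq2$ in [6]; see also [7]. The closest work is their paper [8]. For $p>2$ it compares the $q$-th and the second moments of a linear functional on $B_p^n$ when $q\geq1$, and it leaves open the range $-1<q<1$. Theorem 2 below extends the half of their comparison in which a coordinate is extremal. It covers all pairs of nonzero exponents greater than $-1$ and all bodies $M_D$, and it uses no independence.

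Two known tools lie behind the bounds. One is an extension of the Pr\'{e}kopa--Leindler inequality due to Cordero-Erausquin and Maurey [9]. The other is the concavity property that underlies Hanner's inequality [10]. Their combination gives Theorem 1, which we have not found in the literature. To pass from densities to moments we use the classical method of counting sign changes, in the form used in [8].

In Section 2 we study the densities of linear functionals, in an analytic and a geometric version. In Section 3 we prove the bounds for average values. In Section 4 we construct the example and state what remains open. Section 5 concludes.

\section{The probability densities of linear functionals on discretized balls}

Fix a discretization $D$ of dimension $n$. Then $M_D$ is the unit ball of the quotient norm
\begin{equation*}
\|z\|_D=\min\{\|x\|_p\,|\,x\in V,\ \Lambda x=z\}.
\end{equation*}
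Put $Q(z)=\|z\|_D^p$. Let $X$ be uniform on $M_D$. Let $R>0$ be independent of $X$, with $R^p/p$ having the standard Gamma distribution of shape $1+n/p$. As in [4], the vector
\begin{equation}\label{polar}
Z=RX
\end{equation}
has density proportional to $\int_{\|z\|_D}^\infty r^{-n}r^{n+p-1}\mathrm{e}^{-r^p/p}\mathrm{d}r=\mathrm{e}^{-Q(z)/p}$. We have
\begin{equation}\label{radial}
ER^q=\frac{p^{q/p}\,\Gamma(1+\frac{n+q}{p})}{\Gamma(1+\frac{n}{p})},\qquad EQ(X)=\frac{n}{n+p},\qquad EQ(Z)=n.
\end{equation}

Let $(a_i)$ and $(b_j)$ be finite probability vectors with positive entries. We call a real matrix $T=(T_{ji})$ an \emph{$r$-contraction} if $\sum_jb_j|(T\xi)_j|^r\leq\sum_ia_i|\xi_i|^r$ for all real vectors $\xi$. We let $T$ act on families of vectors by the same formula $(Ty)_j=\sum_iT_{ji}y_i$.

\textbf{Lemma 1} ([9, Theorem 1.6]). Let $T$ be a $2$-contraction whose row sums are all $1$. Let $f_i,g_j$ be real Borel functions on $\mathbb{R}^d$ such that $\mathrm{e}^{-f_i}$ and $\mathrm{e}^{-g_j}$ are integrable. If $\sum_jb_jg_j((Ty)_j)\leq\sum_ia_if_i(y_i)$ for all families $(y_i)$ in $\mathbb{R}^d$, then
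\begin{equation*}
-\sum_jb_j\log\int\mathrm{e}^{-g_j}\leq-\sum_ia_i\log\int\mathrm{e}^{-f_i}.
\end{equation*}

We shall use one family of matrices. On a space of two equally likely points, let $\omega$ take the values $1,-1$. Every function on this space has the form $m+z\omega$. On a space of four equally likely points, let $\theta$ take the values $t_1,-t_1,t_2,-t_2$.

\textbf{Lemma 2}. Let $r\geq2$, $t_1,t_2\geq0$ and $t_1^r+t_2^r=2$. Then $T(m+z\omega)=m+z\theta$ is both an $r$-contraction and a $2$-contraction.

\textbf{Proof}. The second assertion follows from $E\theta=0$ and $E\theta^2\leq1$. For the first, we may assume $z=1$ and $m\geq0$. We need $h(t_1^r)+h(t_2^r)\leq2h(1)$, where
\begin{equation*}
h(u)=|u^{1/r}+m|^r+|u^{1/r}-m|^r.
\end{equation*}
This function is concave (see [10] and [8, Lemma 12]). Indeed, $h'(u)=k(mu^{-1/r})$ with $k(y)=(1+y)^{r-1}+|1-y|^{r-2}(1-y)$, and
\begin{equation*}
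k'(y)=(r-1)\{(1+y)^{r-2}-|1-y|^{r-2}\}\geq0
\end{equation*}
for $y\geq0$. \hfill$\square$

\textbf{Theorem 1} (Version of analysis). Let $\phi$ be a nonzero linear functional on $\mathbb{R}^n$, and let $\rho$ be the continuous density of $\phi(Z)$. Then
\begin{equation*}
u\longmapsto\log\rho(u^{1/p}),\qquad u\geq0,
\end{equation*}
is convex if $p\geq2$, and concave if $1<p\leq2$.

\textbf{Proof}. For $n=1$ the function is affine. For $n\geq2$, choose linear coordinates $z=(s,y)$ with $s=\phi(z)$. Then $\rho(s)$ is a constant multiple of $\int_{\mathbb{R}^{n-1}}\mathrm{e}^{-Q(s,y)/p}\mathrm{d}y$. Hence $W=-\log\rho$ is finite, even and continuous.

Let $T$ have row sums $1$ and be both a $p$-contraction and a $2$-contraction. Given $z_i\in\mathbb{R}^n$, choose $x_i\in V$ with $\Lambda x_i=z_i$ and $\|x_i\|_p^p=Q(z_i)$. Then $\Lambda(Tx)_j=(Tz)_j$. Applying the $p$-contraction property at each $t\in[0,1]$ and integrating, we get
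\begin{equation*}
\sum_jb_jQ((Tz)_j)\leq\sum_jb_j\|(Tx)_j\|_p^p\leq\sum_ia_i\|x_i\|_p^p=\sum_ia_iQ(z_i).
\end{equation*}
So for any real vector $\xi$, Lemma 1 applies to $f_i(y)=Q(\xi_i,y)/p$ and $g_j(y)=Q((T\xi)_j,y)/p$. It gives
\begin{equation}\label{transfer}
\sum_jb_jW((T\xi)_j)\leq\sum_ia_iW(\xi_i).
\end{equation}

Now take $s_1,s_2\geq0$ and $s>0$ with $s_1^p+s_2^p=2s^p$.

\textbf{Case (i)}: $p\geq2$. Use Lemma 2 with $r=p$ and $t_i=s_i/s$, and put $\xi=s\omega$. Then (\ref{transfer}) reads $W(s_1)+W(s_2)\leq2W(s)$.

\textbf{Case (ii)}: $p\leq2$. Use Lemma 2 with $r=p'$ and $t_i=(s_i/s)^{p-1}$. The adjoint operator
\begin{equation*}
T^*\xi=E\xi+E(\theta\xi)\,\omega
\end{equation*}
is a $p$-contraction and a $2$-contraction, and it fixes the constants. For $\xi=(s_1,-s_1,s_2,-s_2)$ we have $T^*\xi=s\omega$. Then (\ref{transfer}), applied to $T^*$, reads $2W(s)\leq W(s_1)+W(s_2)$.

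Thus $W(u^{1/p})$ is midpoint concave in the first case and midpoint convex in the second. Continuity gives the theorem. \hfill$\square$

For a random variable $\xi$ and $q\neq0$, write $[\xi]_q=(E|\xi|^q)^{1/q}$.

\textbf{Theorem 2} (Version of geometry). Let $X$ be uniform on $M_D$, let $U$ be uniform on $B_p^n$, and let $\phi$ be a nonzero linear functional. Let $-1<q<r$ with $q,r\neq0$. If $p\geq2$, then
\begin{equation}\label{ratio}
\frac{[\phi(X)]_r}{[\phi(X)]_q}\geq\frac{[U_1]_r}{[U_1]_q},\qquad\text{equivalently}\qquad
\frac{[\phi(Z)]_r}{[\phi(Z)]_q}\geq\frac{[G]_r}{[G]_q}.
\end{equation}
If $1<p\leq2$, the inequalities are reversed. Equality holds if and only if $\phi(Z)$ has density $\gamma_\sigma$ for some $\sigma>0$.

\textbf{Proof}. The two forms are equivalent by (\ref{polar}), because $RU_1$ has the law of $G$ when $R$ is independent of $U$. Choose $\sigma$ with $[\sigma G]_q=[\phi(Z)]_q$, and put $\delta=\rho-\gamma_\sigma$ on $(0,\infty)$. Then
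\begin{equation}\label{orth}
\int_0^\infty\delta(s)\mathrm{d}s=\int_0^\infty s^q\delta(s)\mathrm{d}s=0.
\end{equation}
If $\delta=0$, equality holds. Suppose that $\delta\neq0$ and $p\geq2$.

By Theorem 1, $\log(\rho/\gamma_\sigma)$ is a convex function of $s^p$. So $\{\delta<0\}$ is an interval $(a,b)$. By (\ref{orth}) it is neither empty nor the whole half-line. If it had just one endpoint $c$ in $(0,\infty)$, then $(s^q-c^q)\delta(s)$ would have constant sign, contrary to (\ref{orth}). Hence $0<a<b<\infty$.

Choose $\alpha,\beta$ so that $h(s)=s^r-\alpha-\beta s^q$ vanishes at $a$ and $b$. If $r>0$, then $s^r$ is a strictly convex function of $s^q$. So $h<0$ on $(a,b)$ and $h\geq0$ elsewhere, and $\int s^r\delta=\int h\delta>0$. If $r<0$, then $s^r$ is a strictly concave function of $s^q$, and $\int s^r\delta<0$. In both cases $[\phi(Z)]_r>[\sigma G]_r$. For $p\leq2$ the same argument applies to $-\delta$. \hfill$\square$

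\textbf{Remark 2}. Take $M_D=B_p^n$, $p>2$ and $r=2$. For independent copies $G_i$ of $G$ we obtain the sharp Khintchine inequality
\begin{equation*}
\Big[\sum_ia_iG_i\Big]_q\leq[G]_q\Big(\sum_ia_i^2\Big)^{1/2},\qquad -1<q<2,\quad q\neq0.
\end{equation*}
For $1\leq q<2$ this is in [8, Theorem 1]. For $q<1$ it determines one of the two constants left open there. The endpoint analogues of Theorem 2, for $p=\infty$ and $p=1$, are the classical moment inequalities for arbitrary symmetric convex bodies, in which cylinders and double cones are extremal (see [11]).

To describe the case of equality we need an elementary estimate. For $p>2$ there are constants $c_p,C_p>0$ such that, for all real $a,b$,
\begin{equation}\label{breg}
c_p(|b|^p+|a|^{p-2}b^2)\leq|a+b|^p-|a|^p-p|a|^{p-2}ab\leq C_p(|b|^p+|a|^{p-2}b^2).
\end{equation}
Indeed, by homogeneity and continuity it suffices to take $a=1$. The quotient of the middle term by $|b|^p+b^2$ is then positive and continuous for $b\neq0$, and it has finite positive limits at $0$ and $\pm\infty$.

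\textbf{Lemma 3}. Let $p>2$, let $D$ be a section, and identify $\mathbb{R}^n$ with $V$. Suppose that $\phi(Z)$ has density $\gamma_\sigma$. Then there is a nonzero $e\in V$ such that every $x\in V$ equals $\phi(x)e$ almost everywhere on $\{e\neq0\}$.

\textbf{Proof}. Let $e$ minimize $\|\cdot\|_p$ on $\{\phi=1\}$, and let $H=\ker\phi$. Then $\int|e|^{p-2}ey=0$ for $y\in H$. Put $B(y)=\int|e|^{p-2}y^2$. By (\ref{breg}), for $s>0$ the quantity
\begin{equation*}
\Delta_s(y)=\|se+y\|_p^p-s^p\|e\|_p^p
\end{equation*}
lies between $c_p$ and $C_p$ times $\|y\|_p^p+s^{p-2}B(y)$. Therefore $F(s)=\int_H\mathrm{e}^{-\Delta_s(y)/p}\mathrm{d}y$ is bounded. Integrating only over $\|y\|_p\leq s^{1-p/2}$ shows that, for $s\geq1$, it is at least a positive constant times a power of $s$.

On the other hand, $F(s)$ is a constant multiple of $\gamma_\sigma(s)\mathrm{e}^{s^p\|e\|_p^p/p}$, so it has the form $A\mathrm{e}^{\lambda s^p}$ with $A>0$. The two bounds force $\lambda=0$. If the quadratic form $B$ were not identically zero on $H$, it would be positive almost everywhere, and dominated convergence would give $F(s)\rightarrow0$. Hence $B=0$. Thus every $y\in H$ vanishes on $\{e\neq0\}$, and we apply this to $y=x-\phi(x)e$. \hfill$\square$

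\section{The average values of functionals and the extremal discretization}

Write $(Jz)(t)=\phi_t(z)$, where $\phi_t$ is a linear functional that depends measurably on $t$. Put
\begin{equation*}
\xi_t=n^{-1/p}\phi_t(Z),\qquad v(t)=E|\xi_t|^p.
\end{equation*}
Since $\|Jz\|_p\leq\|z\|_D$, formula (\ref{radial}) gives
\begin{equation}\label{budget}
\int_0^1v(t)\mathrm{d}t=\frac1nE\|JZ\|_p^p\leq1.
\end{equation}
Equality holds exactly when $J$ is an isometry for $\|\cdot\|_D$, as it is for a section.

For the uniform partition into $n$ cells, every $\xi_t$ has the law of $G$. By (\ref{polar}) and (\ref{radial}), the average of $I_q$ for this partition is
\begin{equation*}
A_{n,q}=\frac{n^{q/p}E|G|^q}{ER^q}
=n^{q/p}\,\frac{\Gamma(\frac{q+1}{p})\Gamma(1+\frac{n}{p})}{\Gamma(\frac1p)\Gamma(1+\frac{n+q}{p})}.
\end{equation*}

\textbf{Theorem 3}. Let $p>2$, and let $D$ be a discretization of dimension $n$.

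(i) If $q>p$ and $D$ is a section, then $E_DI_q\geq A_{n,q}$.

(ii) If $0<q<p$, then $E_DI_q\leq A_{n,q}$.

In either case, equality holds if and only if $J(M_D)=M\cap\mathrm{span}(e_1,\cdots,e_n)$, where $|e_1|,\cdots,|e_n|$ are the indicator functions of disjoint sets of measure $1/n$.

\textbf{Proof}. By (\ref{polar}), $E|\phi_t(X)|^q=n^{q/p}E|\xi_t|^q/ER^q$. So Theorem 2, with the exponents $p$ and $q$, gives
\begin{equation}\label{point}
E|\phi_t(X)|^q\geq A_{n,q}\,v(t)^{q/p}
\end{equation}
for $q>p$, and the reverse inequality for $0<q<p$. This is trivially true also when $\phi_t=0$. Integrate over $t$. By (\ref{budget}) and Jensen's inequality, $\int v^{q/p}\geq1$ in case (i) and $\int v^{q/p}\leq1$ in case (ii). This proves both bounds.

Suppose that equality holds. Then $v(t)=1$ and (\ref{point}) is an equality for all $t$ in a set of full measure. In particular $J$ is an isometry, and we may replace $D$ by the section with $V=J\mathbb{R}^n$. The functionals $\phi_t$ with $t$ in that set span the dual of $V$. Choose $n$ independent ones. By Theorem 2, Lemma 3 applies to each of them and gives vectors $e_1,\cdots,e_n$.

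If $e_i$ and $e_j$ were both nonzero on a set of positive measure, with $i\neq j$, then by Lemma 3 the two functionals would have the same kernel. So the $e_i$ have disjoint supports, and they form a basis of $V$. Rescale them so that $\|e_i\|_p^p=1/n$. Then $n^{-1/p}JZ$ has the law of $\sum_iG_ie_i$, and hence $1=v=\sum_i|e_i|^p$ almost everywhere. This is the stated form. Conversely, such a space gives the same average of $I_q$ as the uniform partition. \hfill$\square$

We now let the dimension grow. Let $\tau$ be uniform on $[0,1]$ and independent of $(R,X)$, and let $\nu_D$ be the law of $\xi_\tau$. It is symmetric, and its $p$-th absolute moment is at most $1$.

\textbf{Lemma 4}. For every scheme $(D_k)$ and every admissible $g$,
\begin{equation*}
E_{D_k}Y_g-\int g\,\mathrm{d}\nu_{D_k}\longrightarrow0.
\end{equation*}

\textbf{Proof}. Put $\eta=\phi_\tau(X)$. Then $E_DY_g=Eg(\eta)$ and $\xi_\tau=n^{-1/p}R\eta$. Both $\eta$ and $\xi_\tau$ have $p$-th absolute moment at most $1$, and $n^{-1/p}R\rightarrow1$ in probability as $n\rightarrow\infty$. So along the scheme $g(\eta)-g(\xi_\tau)$ tends to zero in probability. It is uniformly integrable because $g(s)=o(|s|^p)$. \hfill$\square$

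For a partition, $\xi_t$ has the law of $(n\Delta)^{-1/p}G$ on a cell of length $\Delta$. Dividing an interval of length $\ell_j$ into about $n\ell_j\sigma_j^p$ equal cells, for each $j$, we recover from Lemma 4 the values (\ref{list}) for all admissible $g$.

\textbf{Lemma 5}. Let $g$ be admissible. There are $\alpha\geq g(0)$ and $\beta\geq0$ with $\alpha+\beta=S(g)$ and
\begin{equation}\label{dual}
Eg(\sigma G)\leq\alpha+\beta\sigma^p\qquad\text{for all }\sigma\geq0.
\end{equation}
Consequently $\limsup_kE_{D_k}Y_g\leq S(g)$ for every scheme of partitions. If $p=2$, this holds for every scheme.

\textbf{Proof}. The function $\psi(u)=Eg(u^{1/p}G)$ is continuous on $[0,\infty)$ and is $o(u)$ at infinity. Hence $S=S(g)$ is finite. The cases $m=1,2$ of (\ref{list}) give $\psi(1)\leq S$ and
\begin{equation*}
\frac{\psi(u_2)-S}{u_2-1}\leq\frac{S-\psi(u_1)}{1-u_1},\qquad 0<u_1<1<u_2.
\end{equation*}
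Let $\beta$ be the supremum of the left side. Letting $u_2\rightarrow\infty$ shows that $\beta\geq0$. We have $\psi(u)\leq S+\beta(u-1)$ for $u>0$, and by continuity for $u=0$. Put $\alpha=S-\beta$.

For a partition, and for any discretization when $p=2$, the variable $\xi_t$ has the law of $v(t)^{1/p}G$. So the last two assertions follow from (\ref{budget}), (\ref{dual}) and Lemma 4. \hfill$\square$

\textbf{Theorem 4}. Let $p\geq2$, and let $g$ be admissible and satisfy the two-crossing condition. Then for every scheme,
\begin{equation*}
\limsup_{k\rightarrow\infty}E_{D_k}Y_g\leq S(g).
\end{equation*}
The constant $S(g)$ cannot be lowered.

\textbf{Proof}. The last assertion follows from (\ref{list}). Take $\alpha,\beta$ from Lemma 5, fix $\varepsilon>0$, and put
\begin{equation*}
h(s)=g(s)-(\alpha+\varepsilon)-(\beta+\varepsilon)|s|^p.
\end{equation*}
Then $h$ is negative near $0$ and near infinity, and $\int h\gamma_\sigma\leq0$ for all $\sigma>0$. We claim that $Eh(\xi_t)\leq0$ for every $t$. This is clear if $h\leq0$ or $\phi_t=0$. Otherwise, by Definition 2, $\{s>0\,|\,h(s)>0\}=(a,b)$ with $0<a<b<\infty$.

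Let $\rho$ be the density of $\xi_t$. By Theorem 1, $\log\rho(u^{1/p})$ is convex. It is strictly decreasing, since otherwise convexity would keep $\rho$ bounded away from zero at infinity. Its chord between $a^p$ and $b^p$ therefore has negative slope. So there are $A,\sigma>0$ such that $A\gamma_\sigma$ agrees with $\rho$ at $a$ and $b$. By convexity, $\rho\leq A\gamma_\sigma$ for $a<|s|<b$, and $\rho\geq A\gamma_\sigma$ elsewhere. Hence
\begin{equation*}
Eh(\xi_t)=\int h\rho\leq A\int h\gamma_\sigma\leq0.
\end{equation*}
Integrating over $t$ and using (\ref{budget}), we get $\int g\,\mathrm{d}\nu_D\leq S(g)+2\varepsilon$. Let $\varepsilon\rightarrow0$ and apply Lemma 4. \hfill$\square$

The next theorem extends the bounds of Theorem 3, in the limit, from powers to concave and convex functions of $|s|^p$. It also shows that a single functional detects whether a scheme has the same averages as the uniform partitions.

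\textbf{Theorem 5}. Let $p\geq2$, let $(D_k)$ be a scheme, and let $g(s)=\Phi(|s|^p)$ with $\Phi$ continuous on $[0,\infty)$.

(i) If $\Phi$ is concave and $\Phi(u)=o(u)$ at infinity, then $\limsup_kE_{D_k}Y_g\leq Eg(G)$.

(ii) If $\Phi$ is convex and all $D_k$ are sections, then $\liminf_kE_{D_k}Y_g\geq Eg(G)$.

(iii) If $E_{D_k}I_q\rightarrow E|G|^q$ for one $q\in(0,p)$, then $E_{D_k}Y_f\rightarrow Ef(G)$ for every admissible $f$.

\textbf{Proof}. (i) Theorem 4 applies. The function $u\mapsto E\Phi(u|G|^p)$ is concave, so $S(g)=Eg(G)$.

(ii) First let $\Phi$ be a maximum of finitely many affine functions, and let $\beta$ be its last slope. Then $\beta u-\Phi(u)$ is concave and bounded. Also $E_{D_k}I_p\rightarrow1=E|G|^p$ by (\ref{radial}). So the assertion follows from (i). A general $\Phi$ is an increasing limit of such maxima, and monotone convergence applies.

(iii) The laws $\nu_{D_k}$ are tight. Let $\nu$ be the weak limit of a subsequence. Along this subsequence the integrals of admissible functions converge, by uniform integrability. By (i) and Lemma 4, the continuous function
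\begin{equation*}
L(c)=E\min(|G|^p,c)-\int\min(|s|^p,c)\,\mathrm{d}\nu(s),\qquad c>0,
\end{equation*}
is nonnegative. With $\kappa=q/p$ we have $u^\kappa=\kappa(1-\kappa)\int_0^\infty\min(u,c)c^{\kappa-2}\mathrm{d}c$. So the hypothesis gives $\int_0^\infty L(c)c^{\kappa-2}\mathrm{d}c=0$, and $L=0$. Taking right derivatives in $c$, we get $\nu(|s|^p>c)=\Pr(|G|^p>c)$. By symmetry $\nu$ is the law of $G$. Thus the whole sequence $\nu_{D_k}$ converges to this law, and Lemma 4 gives the result. \hfill$\square$

\textbf{Remark 3}. For $p=4$, the functional $\int_0^1x^2(t)\mathrm{d}t$ takes all values in $[0,1]$ on $M$. Its limiting average never exceeds $2\Gamma(\frac34)/\Gamma(\frac14)\approx0.676$, whatever scheme is used. A scheme that attains this number reproduces Liu's formula $Eg(G)$ for every admissible $g$.

\section{Further results and discussions}

By a \emph{mixture} we mean the law of $\sigma G$, where $\sigma\geq0$ is a random variable independent of $G$. If a mixture has a continuous density $\rho$, then $\rho(u^{1/p})$ is the Laplace transform of a positive measure for $u>0$, and so it is log-convex. One might therefore try to improve Theorem 1, for $p>2$, to the statement that the law of $\phi(Z)$ is always a mixture. This would remove the two-crossing condition from Theorem 4. We show that both improvements are false.

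\subsection{A density which is not a mixture}

Let $f_0=1,f_1,\cdots,f_d$ be linearly independent functions in $L^{p'}$. Take $V=L^p$ and
\begin{equation}\label{meas}
\Lambda x=\Big(\int xf_0,\cdots,\int xf_d\Big).
\end{equation}
The vector $Z=(Z_0,\cdots,Z_d)$ does not depend on the choice of $J$. The norm dual to $\|\cdot\|_D$ is $\|\sum_i\eta_if_i\|_{p'}$. Hence $Q/p$ is the Legendre transform of $\frac1{p'}\|\sum_i\eta_if_i\|_{p'}^{p'}$.

Below, $\zeta,\zeta_1,\zeta_2,\cdots$ are independent standard normal variables.

\textbf{Lemma 6}. Let $p>2$ and $\chi(u)=E|u^{1/p'}+\zeta|^{p'}$. There are finitely many $u_i>0$ and real $c_i$ such that
\begin{equation}\label{neg}
\sum_ic_i=0,\qquad\sum_{i,j}c_ic_j\chi(u_i+u_j)<0.
\end{equation}

\textbf{Proof}. Expand $E|w+\zeta|^{p'}=\mathrm{e}^{-w^2/2}E(|\zeta|^{p'}\mathrm{e}^{w\zeta})$ in powers of $w$ and apply Kummer's transformation. This gives
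\begin{equation}\label{kummer}
\chi(u)=E|\zeta|^{p'}\cdot{}_1F_1\Big(-\frac{p'}{2};\frac12;-\frac{u^{2/p'}}{2}\Big).
\end{equation}
In particular $\chi$ extends holomorphically to $\mathrm{Re}\,u>0$.

Suppose that the lemma is false. Use the points $u_i+h$ and $u_i$ with the coefficients $c_i/h$ and $-c_i/h$, and let $h\downarrow0$. We get $\sum c_ic_j\chi''(u_i+u_j)\geq0$ for all $u_i>0$ and all real $c_i$. By Widder's theorem [12, Chapter VI, Theorem 21], an analytic function on $(0,\infty)$ with this property has the form $\int_{\mathbb{R}}\mathrm{e}^{-\lambda u}\mathrm{d}\mu(\lambda)$ with $\mu\geq0$. By analytic continuation the representation holds for $\mathrm{Re}\,u>0$. So $|\chi''(1+\mathrm{i}y)|\leq\chi''(1)$, and $\chi(1+\mathrm{i}y)=O(y^2)$ as $y\rightarrow+\infty$.

On the other hand, if $a$ is not a nonpositive integer and $b>0$, then
\begin{equation*}
{}_1F_1(a;b;w)\sim\frac{\Gamma(b)}{\Gamma(a)}\,\mathrm{e}^{w}w^{a-b}
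\end{equation*}
as $w\rightarrow\infty$ in any closed subsector of $|\arg w|<\pi/2$ [13, Section 13.2]. In (\ref{kummer}) we have $-1<a<-\frac12$. The argument of $w=-(1+\mathrm{i}y)^{2/p'}/2$ tends to $\pi/p'-\pi=-\pi/p$, which lies in $(-\pi/2,0)$ because $p>2$. So $|\chi(1+\mathrm{i}y)|$ grows faster than any power of $y$. This is a contradiction. \hfill$\square$

We now choose the functions $f_i$. For an integer $d\geq1$ and a small $\varepsilon>0$, let $B$ be independent of the $\zeta_i$ and take the values
\begin{equation*}
0,\qquad d^{-1/p'},\qquad \varepsilon^{-2/p'}/[\zeta]_{p'}
\end{equation*}
with probabilities $1-\varepsilon-\varepsilon^2$, $\varepsilon$ and $\varepsilon^2$. Realize these variables on $[0,1]$, and put
\begin{equation}\label{fi}
f_i=B\zeta_i,\qquad i=1,\cdots,d.
\end{equation}
The functions $1,f_1,\cdots,f_d$ are nonzero and orthogonal in $L^2$.

\textbf{Theorem 6}. Let $p>2$, and define $\Lambda$ by (\ref{meas}) and (\ref{fi}). If $d$ is large enough, and then $\varepsilon$ is small enough, the law of $Z_0$ is not a mixture.

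\textbf{Proof}. Fix $d$ for the moment. Write $\eta=(\eta_1,\cdots,\eta_d)$, and let $|\eta|$ be its Euclidean norm. Then $Q/p=\Psi_\varepsilon^*$, where the star denotes the Legendre transform and
\begin{align*}
p'\,\Psi_\varepsilon(\eta_0,\eta)={}&(1-\varepsilon-\varepsilon^2)|\eta_0|^{p'}
+\varepsilon E\big|\eta_0+d^{-1/p'}|\eta|\zeta\big|^{p'}\\
&+E\big|\varepsilon^{2/p'}\eta_0+|\eta|\zeta/[\zeta]_{p'}\big|^{p'}.
\end{align*}
On compact sets the last term is $|\eta|^{p'}+O(\varepsilon^{2/p'})$, and $2/p'>1$. Hence $\Psi_\varepsilon=\Psi_0+\varepsilon H_\varepsilon$, where $H_\varepsilon\rightarrow H$ uniformly on compact sets and
\begin{equation*}
\Psi_0=\frac{|\eta_0|^{p'}+|\eta|^{p'}}{p'},\qquad
H=\frac{E\big|\eta_0+d^{-1/p'}|\eta|\zeta\big|^{p'}-|\eta_0|^{p'}}{p'}.
\end{equation*}
We have $\Psi_0^*(s,y)=(|s|^p+|y|^p)/p$. By homogeneity, $|\Psi_\varepsilon-\Psi_0|\leq C\varepsilon\Psi_0$ for small $\varepsilon$. Since $(\lambda\Psi_0)^*=\lambda^{1-p}\Psi_0^*$, it follows that
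\begin{equation}\label{dom}
|\Psi_\varepsilon^*-\Psi_0^*|\leq C'\varepsilon\Psi_0^*.
\end{equation}

Fix $z=(s,y)$ with $s>0$, and let $m_\varepsilon$ maximize $\langle z,\cdot\rangle-\Psi_\varepsilon$. These points stay bounded as $\varepsilon\rightarrow0$. So they converge to the unique maximizer $m_0=(s^{p-1},|y|^{p-2}y)$ for $\Psi_0$. By the definition of the Legendre transform,
\begin{equation*}
-\varepsilon H_\varepsilon(m_0)\leq\Psi_\varepsilon^*(z)-\Psi_0^*(z)\leq-\varepsilon H_\varepsilon(m_\varepsilon).
\end{equation*}
Therefore $\Psi_\varepsilon^*(z)=\Psi_0^*(z)-\varepsilon H(m_0)+o(\varepsilon)$.

By (\ref{dom}), the quotient $(\mathrm{e}^{-\Psi_\varepsilon^*}-\mathrm{e}^{-\Psi_0^*})/\varepsilon$ is bounded in modulus by $C'\Psi_0^*\mathrm{e}^{-\Psi_0^*/2}$ for small $\varepsilon$. Dominated convergence now gives, for each $u>0$,
\begin{equation}\label{expand}
K_\varepsilon(u):=\frac{\mathrm{e}^{u/p}\int_{\mathbb{R}^d}\mathrm{e}^{-\Psi_\varepsilon^*(u^{1/p},y)}\mathrm{d}y}{\int_{\mathbb{R}^d}\mathrm{e}^{-|y|^p/p}\mathrm{d}y}
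=1+\frac{\varepsilon}{p'}\{\chi_d(u)-u\}+o(\varepsilon).
\end{equation}
Here
\begin{equation*}
\chi_d(u)=E\big|u^{1/p'}+\Theta_d^{1/p'}\zeta\big|^{p'},
\end{equation*}
where $\Theta_d$ is independent of $\zeta$ and has the law of $|y|^p/d$ under the density proportional to $\mathrm{e}^{-|y|^p/p}$. This variable has mean $1$ and variance $p/d$. Hence $E|\Theta_d^{1/p'}-1|^{p'}\leq E|\Theta_d-1|\rightarrow0$, and $\chi_d(u)\rightarrow\chi(u)$ as $d\rightarrow\infty$.

Take $u_i,c_i$ from Lemma 6. For large $d$, (\ref{neg}) holds with $\chi_d$ in place of $\chi$. Since $\sum c_i=0$, the affine terms in (\ref{expand}) contribute nothing to the double sum. So for small $\varepsilon$,
\begin{equation}\label{negK}
\sum_{i,j}c_ic_jK_\varepsilon(u_i+u_j)<0.
\end{equation}
But $K_\varepsilon(u)$ is a positive multiple of $\mathrm{e}^{u/p}\rho(u^{1/p})$, where $\rho$ is the density of $Z_0$. If the law of $Z_0$ were a mixture, we would have $K_\varepsilon(u)=\int_{\mathbb{R}}\mathrm{e}^{-\lambda u}\mathrm{d}\mu(\lambda)$ with $\mu\geq0$. The sum in (\ref{negK}) would then be $\int(\sum_ic_i\mathrm{e}^{-\lambda u_i})^2\mathrm{d}\mu(\lambda)\geq0$. \hfill$\square$

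\subsection{An average value which no partition gives}

\textbf{Theorem 7}. Let $1<p<\infty$ and $p\neq2$. There are finite rank contractions $P_k$ of $L^p$, with $P_kx\rightarrow x$ for every $x\in L^p$, and an even bounded continuous function $g$, such that the uniform averages of $Y_g$ on $P_k(M)$ converge to a number greater than $S(g)$.

By Lemma 5, this number exceeds every value obtainable from a scheme of partitions, and no such example exists for $p=2$.

\textbf{Proof}. Let $w_1,w_2,\cdots$ be the Rademacher functions.

(i) We first choose $\Lambda$ of the form (\ref{meas}) so that the law of $Z_0$ is not a mixture. For $p>2$ we use Theorem 6. For $p<2$ we take $d=1$ and $f_1=w_1$. Then $Q(z)=\frac12(|z_0+z_1|^p+|z_0-z_1|^p)$, so $Z_0$ has the law of a multiple of $G_1+G_2$. If this were a mixture, its density would be log-convex in $|s|^p$. By Theorem 1 it is also log-concave in $|s|^p$, so it would be some $\gamma_\sigma$. Comparing variances, $(G_1+G_2)/\sqrt2$ would have the law of $G$. By the central limit theorem $G$ would be normal, which is false.

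(ii) For $\delta>0$ define the injective map
\begin{equation*}
J_\delta z=z_0+\delta\sum_{i=1}^dz_iw_i.
\end{equation*}
Since $f_1,\cdots,f_d$ have mean zero, $P=J_\delta\Lambda$ fixes the constants. We check that $P$ is a contraction for small $\delta$. For $p<2$ and $\delta\leq1$ it is a convex combination of two conditional expectations.

For $p>2$, write $x=a+x_0$ with $a$ constant and $\int x_0=0$. Then $Px=a+\delta w$, where $\int w=0$. Since $f_i\in L^2$, we have $\|w\|_\infty\leq K\|x_0\|_2\leq K\|x_0\|_p$ with $K$ independent of $x$. If $\delta K\leq1$ and $C_p(\delta K)^2\leq c_p$, the two sides of (\ref{breg}) give
\begin{equation*}
\|Px\|_p^p\leq|a|^p+C_p(\delta K)^2\big(\|x_0\|_p^p+|a|^{p-2}\|x_0\|_2^2\big)\leq\|x\|_p^p.
\end{equation*}
So $D=(L^p,\Lambda,J_\delta)$ is a discretization of dimension $d+1$.

(iii) Let $\mathcal{S}$ be the set of mixtures with $E\sigma^p\leq1$. It is convex. It is weakly compact, being a continuous image of the weakly compact set of possible laws of $\sigma$. As $\delta\rightarrow0$, the law $\nu_D$ converges weakly to the law of $(d+1)^{-1/p}Z_0$, which is not in $\mathcal{S}$. Fix $\delta$ so small that $\nu_D\notin\mathcal{S}$. By the Hahn--Banach theorem there is a bounded continuous $g$ with
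\begin{equation}\label{sep}
\int g\,\mathrm{d}\nu_D>\sup_{\nu\in\mathcal{S}}\int g\,\mathrm{d}\nu\geq S(g).
\end{equation}
All these laws are symmetric, so we may take $g$ even.

(iv) Divide $[0,1]$ into $k$ equal cells. Define $D_k$ and $P_k$ by applying $D$ and $P$ on each cell, after an affine change of variable. Then $E_{D_k}$ is the uniform average on $P_k(M)$. The operator $P_k$ is a contraction and fixes the step functions of this partition. So $\|P_kx-x\|_p$ is at most twice the distance from $x$ to these step functions, and it tends to zero.

The dimension of $D_k$ is $k(d+1)$, and
\begin{equation*}
\|(z^{(1)},\cdots,z^{(k)})\|_{D_k}^p=\frac1k\sum_{i=1}^kQ(z^{(i)}).
\end{equation*}
So the vector (\ref{polar}) for $D_k$ consists of $k$ independent copies of $k^{1/p}Z$. It follows that $\nu_{D_k}=\nu_D$ for every $k$. By Lemma 4, $E_{D_k}Y_g\rightarrow\int g\,\mathrm{d}\nu_D$, and (\ref{sep}) gives the theorem. \hfill$\square$

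\subsection{Two remarks on sections}

For $1<p<2$, Theorem 2 reverses the pointwise inequality (\ref{point}). Consider a section spanned by a space of real trigonometric polynomials that is invariant under translations modulo $1$. Then $v$ is constant, so $v=1$. For these sections we obtain $E_DI_q\geq A_{n,q}$ when $0<q<p$, and $E_DI_q\leq A_{n,q}$ when $q>p$. Thus the uniform partition again gives a bound, in the opposite direction.

The example of Theorem 7 uses linear images of the ball. For $p>2$ we do not know whether a scheme consisting only of sections can exceed $S(g)$ for some admissible $g$. By Theorem 4, such a $g$ would have to violate the two-crossing condition.

\section{Conclusion}

The average value of a functional on the $L^p$ ball depends on the discretization, but for $p>2$ this dependence has sharp limits. The uniform partition is the essentially unique solution of the extremal problems of Theorem 3, which gives a mathematical reason for the choice made in [3]. For admissible integrands with the two-crossing condition, the values of Liu's Theorem 7 come arbitrarily close to the largest average that any scheme can give. The same statement for all bounded continuous integrands is true exactly when $p=2$.

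\end{document}
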